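# CONSTANT-FACTOR COST SHARING FOR METRIC FAULT TOLERANT FACILITY ALLOCATION AND LOCATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In metric *fault tolerant facility location* (*FTFL*), each of $n$ cities connects to a required number, at most $R$, of distinct open facilities. *Fault tolerant facility allocation* (*FTFA*) is the variant in which a site may hold many facilities. We study how to share the cost when each city buys its own degree of fault tolerance and has private, nonincreasing marginal values for connections. The best previous group-strategyproof mechanism known to us, due to Bleischwitz and Schoppmann, is $3R$-budget balanced and approximates the social cost within $O(R\log n)$. We remove the dependence on $R$ for both problems, with arbitrary opening costs. We give cross-monotonic prices that pay for a solution and total at most a constant times the optimum. They yield a group-strategyproof mechanism that is $O(1)$-budget balanced and approximates the social cost within $O(\log n)$. Both bounds are optimal up to constant factors, already for $R=1$. The construction is randomized and takes time polynomial in the input size and $R$. It is group strategyproof for every outcome of its coins, and with high probability the two bounds hold for all bids simultaneously.

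**Key words.** approximation algorithms, facility location, fault tolerance, cost sharing, mechanism design

**AMS subject classifications.** 68W25, 90B80, 91B03

## 1. Introduction.

In the fault tolerant facility location problem we are given a set $\mathcal F$ of $n_f$ facilities, a set $\mathcal C$ of $n$ cities, and a metric $c$ on $\mathcal F\cup\mathcal C$, in which distinct points may be at distance zero. Opening facility $i$ costs $f_i\ge0$. All data are rational. For a requirement vector $r\in\{0,\dots,R\}^{\mathcal C}$, where $R\le n_f$, let $OPT(r)$ be the value of

$$\begin{array}{ll}\text{minimize}&\sum_{i}f_iy_i+\sum_{i,j}c_{ij}x_{ij}\\ \text{subject to}&\forall j:\ \sum_i x_{ij}\ge r_j,\\ &\forall i,j:\ x_{ij}\le y_i,\quad x_{ij},y_i\in\{0,1\}.\end{array}\tag{1.1}$$

The case $R=1$ is *uncapacitated facility location* (*UFL*). The FTFA problem of Shen and Xu [16] allows arbitrary nonnegative integers in (1.1). It reduces to FTFL by placing $R$ facilities at each site, so we work with FTFL throughout.

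Shen and Xu regard city $j$ as having *ports* $(j,1),\dots,(j,r_j)$. Their algorithms connect the $p$th ports in phase $p$, and each port pays a credit for its connection. We ask whether credits of this kind can serve as actual prices, so that each city can decide in each phase whether another connection is worth buying. The following conditions from [2] make this possible. We write $r\wedge p$ for the vector with entries $\min(r_j,p)$.

DEFINITION 1.1. *A pricing scheme assigns a number $\xi_j^p(r)\ge0$ to every vector $r$ and every port $(j,p)$ with $p\le r_j$. It is* valid *if it is*

- (P1) *cross-monotonic: $\xi_j^p(r')\le\xi_j^p(r)$ whenever $r\le r'$;*
- (P2) *level restricted: $\xi_j^p(r)=\xi_j^p(r\wedge p)$;*
- (P3) *nondecreasing: $\xi_j^p(r)\le\xi_j^{p+1}(r)$ whenever $p<r_j$.*

*It is* $\beta$-budget balanced *if for every $r$ it comes with a feasible solution $SOL(r)$ such that*

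$$\operatorname{cost}(SOL(r))\le\sum_{j}\sum_{p\le r_j}\xi_j^p(r)\le\beta\, OPT(r).$$

In the mechanism design problem, city $j$ has private marginal values $v_j^1\ge\dots\ge v_j^R\ge0$. For example, if service is worth $v$ and facilities fail independently with probability $\pi$, the $p$th connection is worth $v(1-\pi)\pi^{p-1}$. A mechanism collects bids, chooses $r$, builds a solution, and charges the cities. The utility of $j$ is $\sum_{p\le r_j}v_j^p$ minus its payment. Budget balance is defined as above, with payments in place of prices.

A mechanism is *group strategyproof* if no coalition can misreport so that none of its members loses and at least one gains. The *social cost* of an outcome is the cost of the solution plus the unserved value $\sum_j\sum_{p>r_j}v_j^p$. We write $H_n$ for the $n$th harmonic number.

### 1.1. Related work.

When requirements are public, fault tolerance has little effect on approximability. Byrka, Srinivasan, and Swamy [3] gave a 1.7245-approximation for FTFL. For FTFA, Yan and Chrobak [18] obtained the ratio 1.575 by LP rounding, and Rybicki and Byrka [15] improved that algorithm. The threshold $1.463\ldots$ for UFL has recently been attained; see [6]. From [16] we take the view of ports and phases, but none of its approximation bounds.

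For cost sharing the effect has been much larger. Moulin [10] and Moulin and Shenker [11] showed that cross-monotonic prices give group-strategyproof mechanisms when there is one level of service. For metric UFL, Pál and Tardos [12] found 3-budget balanced cross-monotonic prices. Immorlica, Mahdian, and Mirrokni [7] proved that no smaller constant is possible for such prices. Roughgarden and Sundararajan bounded social cost through *summability* [14] and showed that the Pál–Tardos mechanism is $O(\log n)$-approximate [13]. Every truthful mechanism that recovers its cost loses a factor $\Omega(\log n)$, even with one facility and all distances zero [4].

Mehta, Roughgarden, and Sundararajan [8] studied FTFL with private requirements. Their acyclic mechanisms have budget balance $O(R^2)$ for metric costs and $O(\log n)$ for general costs. They are weakly group strategyproof, meaning that no coalition can make all of its members gain strictly. Bleischwitz and Schoppmann [2] showed that valid prices give full group strategyproofness. They obtained budget balance $3R$ and social cost ratio $3R(1+H_n)$. Cross-monotonic prices for general covering integer programs are studied in [1], but no constant is possible in that generality [7].

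We know of no earlier cross-monotonic scheme for metric FTFL or FTFA with constant budget balance, even when each city has a fixed public requirement and is served either fully or not at all.

### 1.2. Our technique.

Different levels of service cannot be priced in isolation. Let $R\ge2$. On a line, place a facility of cost 1 at the origin and free facilities at distances $R^{q-R}$, $1\le q\le R$. For each $p$, place $R^{R-p}$ cities with requirement $p$ at the origin. Each of these $R$ groups costs at least 1 on its own, while all of them together cost at most 3. Thus a city must receive a discount for facilities that others have paid for. However, the facilities opened by an algorithm can move or disappear when a city is added, and a discount based on them would violate (P1).

We base the discount on a *certified count*, a lower bound on the number of open facilities in a ball. Each city grows a ball and pays for the ports that are not yet certified. From time to time it wins a lottery that entitles it to the facilities in its ball up to some opening cost. We record only the resulting count, and not which facilities attain it. A linear program combines the recorded counts. Additional requirements can only raise them, which gives validity.

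The main difficulty is to bound the total payment. A win may add nothing to the combined count, because earlier balls cross the boundary of the current one. This loss can recur at every distance and for every opening cost. We charge it to the earlier balls. A ball of radius $\rho$ crosses the boundary of a growing ball for at most $2\rho$ units of time, and if many nearby cities are affected, one of them is likely to win soon.

Buying with probability proportional to distance over opening cost is an idea of Meyerson [9]. Obtaining cross-monotonic prices by averaging a sampling procedure appears in Gupta, Srinivasan, and Tardos [5]. As in [12], a city keeps growing its ball after it is served. To our knowledge, the certified counts and the charging argument are new.

### 1.3. Our results.

For metric FTFL and FTFA with arbitrary opening costs, we construct a valid pricing scheme by a randomized algorithm, in time polynomial in the input size and $R$. With high probability the scheme is 816-budget balanced (Theorem 4.1). For nonincreasing marginal values, it gives a group-strategyproof mechanism that, on the same event, has budget balance 816 and social cost ratio $115H_n+822$ (Theorem 4.3).

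By the lower bound of [4], both guarantees have the best possible order. Fault tolerance therefore costs only a constant factor in either measure. We have not optimized the constants, and our budget balance improves on $3R$ only for large $R$.

Section 2 defines the prices and bounds their expected total. Section 3 proves summability. Section 4 fixes the random choices and gives the mechanism. Section 5 discusses remaining questions.

## 2. Budget balance.

### 2.1. Problem formulation.

Let $B(j,s)=\{i\in\mathcal F:c_{ij}\le s\}$ and $x_+=\max(x,0)$. For a vector $y$ and a set $B$, write $y(B)=\sum_{i\in B}y_i$. If the set $Y$ is open, the least connection cost is

$$\sum_j\int_0^\infty\big(r_j-|Y\cap B(j,s)|\big)_+\,ds.\tag{2.1}$$

When $r$ is fixed, $Z$ denotes an optimal set of open facilities, $F^*$ and $C^*$ denote its facility and connection costs, and $OPT=F^*+C^*$.

**Classes.** The *class* $\hat f_i$ of facility $i$ is 0 if $f_i=0$. Otherwise it is the least number $2^k$, $k\in\mathbb Z$, that is at least $f_i$. Let $\Theta$ be the set of positive classes that occur. For $\theta\in\Theta$, let $\theta^-$ be its predecessor in $\Theta\cup\{0\}$. The sets $\mathcal F_{<\theta}$, $\mathcal F_{\le\theta}$, and $\mathcal F_{\ge\theta}$ are defined by comparing $\hat f_i$ with $\theta$. For every $Y\subseteq\mathcal F$,

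$$\sum_{\theta\in\Theta}\theta\,|Y\cap\mathcal F_{\ge\theta}|\le2\hat f(Y)\le4f(Y).\tag{2.2}$$

**Steps.** Let $\mu$ be the least positive number among the $f_i$ and $c_{ij}$. If there is none, the problem is trivial. Put $\varepsilon=\mu/(23nR)$, so that

$$23\varepsilon nR\le OPT(r)\quad\text{whenever }OPT(r)>0.\tag{2.3}$$

Let $0=t_0<t_1<\cdots$ list the number 0, all facility–city distances, and all numbers $\varepsilon(3/2)^h$ with $h=0,1,\dots$. Put $I_k=[t_k,t_{k+1})$. Each ball $B(j,s)$ is constant for $s\in I_k$. Moreover,

$$\text{if }s\ge\varepsilon\text{ and }u\ge3s/2,\text{ then }u\text{ lies in a later interval than }s.\tag{2.4}$$

A *step* is a pair $e=(k,j)$. Its ball is $B_e=B(j,t_k)$ and its length is $\ell_e=t_{k+1}-t_k$. Steps are ordered by $k$ and then by a fixed order of the cities. We write $e(j,s)$ for the step $(k,j)$ with $s\in I_k$.

**Coins.** Every step $e$ has, for each $\theta\in\Theta$, a *$\theta$-coin* that succeeds with probability $\min(1,\ell_e/\theta)$. The coins are independent and do not depend on $r$. Let $\theta_e$ be the largest class whose coin succeeds at $e$, or 0 if there is none. For a set of steps of total length at least $x$,

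$$\Pr[\text{all of their }\theta\text{-coins fail}]\le \exp(-x/\theta).\tag{2.5}$$

### 2.2. The algorithm.

Each step $e$ records an integer $L_e\le|B_e|$. Given the records before $e$, define, for $B\subseteq\mathcal F$ and $\theta\in\Theta\cup\{0\}$, the *certified count* $G_e(B,\theta)$. It is the value of the following linear program, rounded up to an integer:

$$\begin{array}{ll}\text{minimize}&y(B)\\ \text{subject to}&\forall e'<e\text{ with }B_{e'}\subseteq B:\ y(B_{e'})\ge L_{e'},\\ &\forall i\in B\cap\mathcal F_{\le\theta}:\ y_i=1,\\ &\forall i\in B:\ 0\le y_i\le1.\end{array}\tag{2.6}$$

The all-ones vector is feasible, so $G_e(B,\theta)\le|B|$.

> ALGORITHM 1. Port credits.
>
> Input: $r$ and the coins.
>
> (1) For each step $e=(k,j)$ in order, set $L_e\leftarrow\min\{r_j,\,G_e(B_e,\theta_e)\}$.
>
> (2) Put $\nu(j,s)=G_{e(j,s)}(B(j,s),0)$.
>
> (3) For each port $(j,p)$ with $p\le r_j$, output the length $\alpha_j^p(r)$ of the set $\{s\ge0:\nu(j,s)<p\}$.

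The total credits of city $j$ and of all cities are

$$A_j(r)=\sum_{p\le r_j}\alpha_j^p(r)=\int_0^\infty\big(r_j-\nu(j,s)\big)_+\,ds,\qquad A(r)=\sum_jA_j(r).$$

Only polynomially many steps need to be executed. Consider the first interval that starts at or beyond all facility–city distances and whose length is at least every class. In this interval every ball is $\mathcal F$ and every coin succeeds, so city $j$ records $L_e=r_j$. After it, no credit grows. We keep the later steps only for the analysis. Each step needs two linear programs, so Algorithm 1 takes polynomial time.

If $OPT(r)=0$, each city has $r_j$ free facilities at distance zero, and all credits vanish. The bounds below are then trivial, so we may use (2.3).

LEMMA 2.1. *For every outcome of the coins, $G_e(B,\theta)$ is nondecreasing in each of $e$, $B$, $\theta$, and $r$, and $\alpha$ is a valid pricing scheme.*

*Proof.* Increasing $e$ or $\theta$ adds constraints to (2.6). A feasible vector for a superset of $B$ restricts to a feasible vector for $B$. By induction on the steps, increasing $r$ does not decrease any record or certified count. This proves the first assertion and (P1). Property (P3) follows from the definition of $\alpha$.

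For (P2), let primes denote the run on $r\wedge p$. We show by induction that

$$\min\{p,G'_e(B,\theta)\}=\min\{p,G_e(B,\theta)\}\quad\text{and}\quad L'_e=\min\{p,L_e\}.$$

If an earlier step whose ball lies in $B$ has record at least $p$, then both certified counts are at least $p$. Otherwise the two linear programs coincide. This gives the first equality, and the second follows from it. Hence the condition $\nu(j,s)<p$ is the same in both runs. ∎

The next procedure opens facilities that realize the records. We use it with $Y_0=\emptyset$ to build a solution, and with $Y_0=Z$ in the analysis.

> ALGORITHM 2. Facility opening.
>
> (1) Set $Y\leftarrow Y_0\cup\mathcal F_{\le0}$.
>
> (2) For each step $e$ in order: while $|Y\cap B_e|<L_e$, add the cheapest facility of $B_e\setminus Y$ to $Y$, breaking ties in a fixed order.

### 2.3. Analysis.

**Cost recovery.** We first show that the credits pay for a solution.

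LEMMA 2.2. *For $Y_0=\emptyset$, Algorithm 2 gives a feasible solution of expected cost at most $3E[A(r)]$. For $Y_0=Z$, its output satisfies $E[\hat f(Y)]\le2\,OPT$.*

*Proof.* Let $Y_e$ be the set $Y$ just before step $e=(k,j)$, and put $\delta_e=(r_j-|Y_e\cap B_e|)_+$. The set $Y_e$ satisfies all earlier records. Therefore

$$G_e(B_e,\theta)\le|(Y_e\cup\mathcal F_{\le\theta})\cap B_e|.\tag{2.7}$$

It follows that every facility opened at $e$ has class at most $\theta_e$. It is also among the $\delta_e$ cheapest facilities of $B_e\setminus Y_e$. That list is determined before the coins of $e$ are tossed, and a facility $i$ on it is opened with probability at most

$$\Pr[\theta_e\ge\hat f_i]\le\sum_{\theta\ge\hat f_i}\ell_e/\theta\le2\ell_e/\hat f_i.$$

Consequently,

$$E[\hat f(Y)]\le\hat f(Y_0)+2E\Big[\sum_e\ell_e\delta_e\Big].$$

Suppose $Y_0=\emptyset$. Inequality (2.7) with $\theta=0$ gives $\sum_e\ell_e\delta_e\le A(r)$. By (2.1), the connection cost of the final set is also at most $\sum_e\ell_e\delta_e$. In particular it is finite, so the solution is feasible. This proves the first assertion.

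If $Y_0=Z$, then $\sum_e\ell_e\delta_e\le C^*$ by (2.1), and $\hat f(Z)\le2F^*$. This proves the second. ∎

**High-level analysis.** To bound the credits from above, we divide the uncertified ports among the classes. For $e=(k,j)$ and $\theta\in\Theta\cup\{0\}$, put $g_e(\theta)=\min\{r_j,G_e(B_e,\theta)\}$. For $\theta\in\Theta$, put

$$b_e(\theta)=g_e(\theta)-g_e(\theta^-)\ge0.$$

These quantities depend only on the coins before $e$. At the largest class, $g_e$ equals $\min\{r_j,|B_e|\}$. We also define the deterministic quantities

$$N(j,s)=\{j'\in\mathcal C:c_{jj'}\le5s,\ r_{j'}\ge r_j\},\qquad q_\theta(j,s)=\exp\big(-4s|N(j,s)|/\theta\big).$$

CLAIM 2.3. *For every $r$,*

$$\sum_{\theta\in\Theta}\sum_j\int_\varepsilon^\infty q_\theta(j,s)\,E[b_{e(j,s)}(\theta)]\,ds\le8\,OPT.$$

THEOREM 2.4. *Claim 2.3 implies that $E[A(r)]\le136\,OPT$.*

*Proof.* Fix $j$ and $s\ge\varepsilon$, and let $e=e(j,s)$. Call a step $(k',j')$ *helpful* if $j'\in N(j,s)$ and $I_{k'}$ meets $[6s,10s]$. Such steps exist because $j\in N(j,s)$. By (2.4), every helpful step $e'$ comes after $e$ and before $e(j,15s)$. The triangle inequality gives

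$$B_e\subseteq B_{e'}\subseteq B(j,15s).$$

Choose a helpful step $e'$ for which $\theta_{e'}$ is largest, and call this value $\theta^*$. By Lemma 2.1 and $r_{j'}\ge r_j$, we have $\nu(j,15s)\ge L_{e'}\ge g_e(\theta^*)$. Hence

$$\big(r_j-\nu(j,15s)\big)_+\le r_j-g_e(\theta^*)=\big(r_j-|B(j,s)|\big)_++\sum_{\theta>\theta^*}b_e(\theta).\tag{2.8}$$

If $\theta>\theta^*$, all $\theta$-coins of the helpful steps failed. These coins are independent of $b_e(\theta)$, and by (2.5) they all fail with probability at most $q_\theta(j,s)$.

Take expectations in (2.8), integrate over $s\ge\varepsilon$, and sum over $j$. The first term on the right contributes at most $C^*$ by (2.1). The second contributes at most $8\,OPT$ by the claim. The radii below $15\varepsilon$ contribute at most $15\varepsilon nR$ to $A(r)$. Thus

$$E[A(r)]\le15\varepsilon nR+15(C^*+8\,OPT)\le136\,OPT.\qquad∎$$

**Analysis of a single class.** Fix $\theta\in\Theta$. For the analysis only, we create *$\theta$-tokens* as the steps proceed. Each token has a *zone*, which is the ball of the step that created it. If the $\theta$-coin of step $e$ succeeds, we create

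$$\big(L_e-|B_e\cap\mathcal F_{<\theta}|-M_e\big)_+\tag{2.9}$$

tokens, where $M_e$ is the number of earlier $\theta$-tokens whose zones meet $B_e$. Otherwise we create none. All zones are nonempty. Let $K_\theta$ be the total number of $\theta$-tokens.

LEMMA 2.5. *Let $Q$ be a finite set of $\theta$-tokens whose zones lie in $B$. Suppose $y\in[0,1]^B$ satisfies $y(B_e)\ge L_e$ for every step $e$ that created a token of $Q$. Then $y(B\cap\mathcal F_{\ge\theta})\ge|Q|$.*

*Proof.* We assign to the tokens of $Q$, in order of creation, disjoint unit portions of the mass $y$ on $\mathcal F_{\ge\theta}$. Each token receives its portion within its own zone.

Suppose step $e$ created $d>0$ tokens, at least one of them in $Q$. Since $y\le1$,

$$y(B_e\cap\mathcal F_{\ge\theta})\ge L_e-|B_e\cap\mathcal F_{<\theta}|=M_e+d.$$

Tokens from earlier steps have taken at most $M_e$ units from $B_e$. Enough mass remains for the tokens of $e$. ∎

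Apply the lemma to the indicator vector of the output $Y$ of Algorithm 2 with $Y_0=Z$. It gives $K_\theta\le|Y\cap\mathcal F_{\ge\theta}|$. By (2.2) and Lemma 2.2,

$$\sum_{\theta\in\Theta}\theta\,E[K_\theta]\le4\,OPT.\tag{2.10}$$

A token *crosses* step $e$ if it was created before $e$ and its zone meets $B_e$ without being contained in $B_e$. Let $\sigma_e(\theta)$ be the number of $\theta$-tokens that cross $e$.

LEMMA 2.6. *If the $\theta$-coin of $e$ succeeds, then $e$ creates at least $(b_e(\theta)-\sigma_e(\theta))_+$ tokens.*

*Proof.* We may assume $b_e(\theta)>0$. Then $g_e(\theta^-)<r_j$, so $g_e(\theta^-)=G_e(B_e,\theta^-)$.

Exactly $M_e-\sigma_e(\theta)$ earlier tokens have their zones inside $B_e$. Apply Lemma 2.5 to these tokens and to an optimal vector of the program defining $G_e(B_e,\theta^-)$. This vector equals 1 on $B_e\cap\mathcal F_{<\theta}$, so

$$g_e(\theta^-)\ge|B_e\cap\mathcal F_{<\theta}|+M_e-\sigma_e(\theta).$$

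Since the coin succeeds, $L_e\ge g_e(\theta)$. Substituting both inequalities into (2.9) proves the lemma. ∎

The next lemma bounds the loss caused by one token over all cities and all distances.

LEMMA 2.7. *For every outcome of the coins and every $\theta$-token $\tau$,*

$$\sum_j\int_\varepsilon^\infty q_\theta(j,s)\,\mathbf 1[\tau\text{ crosses }e(j,s)]\,ds\le\theta.$$

*Proof.* Let $\tau$ be created at step $(k,j_0)$. Put $\rho=t_k$ and $d_j=c_{jj_0}$, so the zone of $\tau$ is $B(j_0,\rho)$.

Suppose $\tau$ crosses $e(j,s)$. Then $s\ge\rho$, because $\tau$ already exists. Its zone meets $B(j,s)$, so $s\ge d_j-\rho$. Its zone is not contained in $B(j,s)$, so $s<d_j+\rho$. Thus $s$ lies in an interval of length at most $2\rho$ that starts at

$$u_j=\max\{\rho,\,d_j-\rho\}.$$

If $\rho=0$ there is nothing to prove. Otherwise, divide the cities into the groups

$$J_m=\{j:2^m\rho\le u_j<2^{m+1}\rho\},\qquad m=0,1,\dots.$$

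For $j,j'\in J_m$ and $s\ge u_j$,

$$c_{jj'}\le d_j+d_{j'}\le u_j+u_{j'}+2\rho\le5u_j\le5s.$$

List $J_m$ in nonincreasing order of requirement. Its $h$th city $j$ then has $|N(j,s)|\ge h$ for all $s\ge u_j$. The contribution of $J_m$ is therefore at most

$$2\rho\sum_{h\ge1}\exp\big(-4\cdot2^m\rho h/\theta\big)\le2\rho\cdot\frac{\theta}{4\cdot2^m\rho}=\frac{\theta}{2^{m+1}}.$$

Summing over $m$ proves the lemma. ∎

*Proof of Claim 2.3.* Fix $\theta$ and use

$$b_e(\theta)\le\big(b_e(\theta)-\sigma_e(\theta)\big)_++\sigma_e(\theta).$$

Since $q_\theta(j,s)\le \exp(-4s/\theta)$, the integral of $q_\theta(j,\cdot)$ over the interval of a step $e$ is at most $\min(\ell_e,\theta)$. The first term thus contributes at most

$$\theta\sum_e\min(1,\ell_e/\theta)\,E\big[(b_e(\theta)-\sigma_e(\theta))_+\big]\le\theta\,E[K_\theta].$$

Here we used Lemma 2.6 and the fact that the coins of $e$ are independent of $b_e(\theta)$ and $\sigma_e(\theta)$. By Lemma 2.7, the second term also contributes at most $\theta E[K_\theta]$. Now sum over $\theta$ and apply (2.10). ∎

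**Performance of Algorithm 1.** Lemma 2.2 and Theorem 2.4 give the following.

COROLLARY 2.8. *For every $r$, we have $OPT(r)/3\le E[A(r)]\le136\,OPT(r)$.*

## 3. Summability.

To bound social cost, we must also control the credits when cities are added one at a time. Number the cities $1,\dots,n$ in an arbitrary order, unrelated to the order of the steps. Let $r^{(j)}$ agree with $r$ on cities $1,\dots,j$ and vanish on the others.

### 3.1. Clustering the ports.

Fix $r$ and $s\ge\varepsilon$. A port $(j,p)$ with $p\le r_j$ is *covered* if $|Z\cap B(j,s)|\ge p$. The *type* of a covered port is the class of the $p$th cheapest facility in $B(j,3s)$.

Fix $\theta\in\Theta$. For each $p$, consider the covered ports $(j,p)$ of type $\theta$. Choose a maximal subset of them whose cities are pairwise more than $4s$ apart, and call its members *centers*. Attach each of the other ports to a center with the same $p$ within distance $4s$. A center and its attached ports form a *cluster*. The cities of a cluster are pairwise within distance $8s$.

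LEMMA 3.1. *The number of clusters of type $\theta$, over all $p$ together, is at most $|Z\cap\mathcal F_{\ge\theta}|$.*

*Proof.* We process the centers in increasing order of $p$ and assign to each center $(j,p)$ its own facility of $Z\cap\mathcal F_{\ge\theta}\cap B(j,s)$. Put $m=|B(j,s)\cap\mathcal F_{<\theta}|$. The port has type $\theta$, so $p>m$. It is covered, so there are at least $p-m$ candidates.

Suppose an earlier center $(j',p')$ took one of them. Then $c_{jj'}\le2s$, so $B(j,s)\subseteq B(j',3s)$. Since $(j',p')$ has type $\theta$, this gives $p'>m$. The separation of centers gives $p'\ne p$, and it allows at most one such center for each $p'$. At most $p-m-1$ candidates have therefore been taken. ∎

### 3.2. Analysis.

THEOREM 3.2. *For every $r$ and every order of the cities,*

$$\sum_jE\big[A_j(r^{(j)})\big]\le(23H_n+1)\,OPT(r).$$

*Proof.* Fix $s\ge\varepsilon$. Call port $(j,p)$ *late* if $\nu(j,23s)<p$ in the run on $r^{(j)}$. A covered port of type 0 is never late.

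Consider a cluster of type $\theta>0$, and let $(j,p)$ be its $h$th port in the given order. In $r^{(j)}$, the first $h$ cities of the cluster have requirement at least $p$. Suppose a $\theta$-coin succeeds at a step $e'$ of one of these cities whose interval meets $[11s,15s]$. Then

$$B(j,3s)\subseteq B_{e'}\subseteq B(j,23s).$$

The ball $B_{e'}$ contains at least $p$ facilities of class at most $\theta$, so $L_{e'}\ge p$. By (2.4), $e'$ precedes $e(j,23s)$, and the port is not late. By (2.5), it is thus late with probability at most $\exp(-4sh/\theta)$.

Counting every uncovered port as late and using Lemma 3.1, the expected number of late ports is at most

$$\sum_j\big(r_j-|Z\cap B(j,s)|\big)_++\sum_{\theta\in\Theta}|Z\cap\mathcal F_{\ge\theta}|\sum_{h=1}^n\exp(-4sh/\theta).$$

By (2.1) and (2.2), the integral of this expression over $s$ is at most

$$C^*+\frac{H_n}{4}\sum_{\theta\in\Theta}\theta\,|Z\cap\mathcal F_{\ge\theta}|\le C^*+H_nF^*.$$

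The sum in the theorem is therefore at most $23\varepsilon nR+23(C^*+H_nF^*)$. Inequality (2.3) completes the proof. ∎

## 4. The mechanism.

### 4.1. Sampling and combination.

We replace expectations by averages. Before any bid is seen, draw $T$ independent copies of all the coins. We count a toss with rational bias as one operation. Let $\bar\alpha_j^p(r)$, $\bar A_j(r)$, and $\bar A(r)$ be the averages over these copies, and define

$$\xi_j^p(r)=5\,\bar\alpha_j^p(r).\tag{4.1}$$

Let $SOL(r)$ be the cheapest of the $T$ solutions built by Algorithm 2 with $Y_0=\emptyset$.

THEOREM 4.1. *The scheme (4.1) is valid for every outcome of the coins. For $0<\eta<1$, there is a choice*

$$T=O\big(n^2R^2(n\log(R+1)+\log(1/\eta))\big)$$

*such that, with probability at least $1-\eta$, the following hold for all $r$ and all orders of the cities:*

$$\operatorname{cost}(SOL(r))\le\sum_j\sum_{p\le r_j}\xi_j^p(r)\le816\,OPT(r),\tag{4.2}$$

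$$\sum_j\sum_{p\le r_j}\xi_j^p(r^{(j)})\le(115H_n+6)\,OPT(r).\tag{4.3}$$

*Proof.* Averaging preserves (P1)–(P3), so validity follows from Lemma 2.1.

Fix $r$ with $OPT>0$ and a city $j$ with $r_j\ge1$. The facilities serving $j$ in the optimum lie in $B(j,OPT)$, and their largest class $\theta$ is at most $2\,OPT$. If $\theta=0$, every credit of $j$ is at most $OPT$.

Otherwise, let $s\ge OPT$. A successful $\theta$-coin at a step of $j$ whose interval meets $[s,2s]$ gives $\nu(j,3s)\ge r_j$. In both cases, (2.5) yields

$$\Pr\big[A_j(r)>3x\,R\cdot OPT\big]\le \exp(-x/2)\qquad\text{for all }x\ge1.$$

Thus $A_j(r)/(R\cdot OPT)$ is subexponential with an absolute parameter. By Bernstein's inequality [17, Theorem 2.8.1], for $0<z\le1$ the average of $T$ independent copies deviates from its mean by more than $z$ with probability at most $2\exp(-c_0Tz^2)$. Here $c_0>0$ is an absolute constant.

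Take $z=1/(15nR)$ and a union bound over the at most $n(R+1)^n$ pairs $(j,r)$. With probability at least $1-\eta/2$,

$$\big|\bar A_j(r)-E[A_j(r)]\big|\le OPT(r)/(15n)\quad\text{for all }j\text{ and }r.\tag{4.4}$$

By Lemma 2.2 and Markov's inequality, each copy gives a solution of cost at most $4E[A(r)]$ with probability at least $1/4$. A second union bound shows that, with probability at least $1-\eta/2$, we have $\operatorname{cost}(SOL(r))\le4E[A(r)]$ for all $r$.

Assume both events. By (4.4) and Corollary 2.8, $\bar A(r)$ differs from $E[A(r)]$ by at most $OPT(r)/15\le E[A(r)]/5$. Hence

$$4E[A(r)]\le5\bar A(r)\le6E[A(r)]\le816\,OPT(r),$$

which proves (4.2). Inequality (4.3) follows from (4.4), Theorem 3.2, and $OPT(r^{(j)})\le OPT(r)$. ∎

### 4.2. Selling connections in phases.

We use the generalized Moulin mechanism of [2]. The arguments in this subsection follow [2, 14] and are included for completeness.

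> ALGORITHM 3. The mechanism.
>
> Input: bids $w_j^p$ for $j\in\mathcal C$ and $1\le p\le R$.
>
> (1) Set $r_j\leftarrow R$ for every $j$.
>
> (2) For $p=1,\dots,R$: while some city $j$ has $r_j\ge p$ and $w_j^p<\xi_j^p(r)$, *cut* the first such city by setting $r_j\leftarrow p-1$.
>
> (3) Build $SOL(r)$ and charge each city $j$ the amount $\sum_{p\le r_j}\xi_j^p(r)$.

Phases after $p$ do not change $r\wedge p$. By (P2), the final price of every served port is therefore at most its bid. Each city is cut at most once, so prices are evaluated for at most $n+1$ vectors.

LEMMA 4.2. *For nonincreasing marginal values, Algorithm 3 is group strategyproof for every outcome of the coins.*

*Proof.* Let $r$ be the truthful outcome and $r'$ the outcome after a coalition misreports. Suppose first that $r'\le r$. By (P1), no remaining port becomes cheaper. Every lost port had nonnegative utility. Hence no city gains.

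Otherwise, consider the first cut in the truthful run after which the current vector no longer dominates $r'$. Suppose it cuts city $j$ in phase $p$, from the vector $\tilde r\ge r'$. Then $r_j=p-1$, $r'_j\ge p$, and

$$v_j^p<\xi_j^p(\tilde r)\le\xi_j^p(r').$$

City $j$ must have misreported, since its port $p$ is served in $r'$. By (P3) and the monotonicity of values, each of its ports $p,\dots,r'_j$ has negative utility in $r'$.

For $h<p$ we have $r\wedge h=\tilde r\wedge h\ge r'\wedge h$. By (P1) and (P2), port $(j,h)$ is no cheaper in $r'$ than in $r$. Thus $j$ belongs to the coalition and is strictly worse off. ∎

THEOREM 4.3. *Consider metric FTFL or FTFA with nonincreasing marginal values. With $T$ as in Theorem 4.1, Algorithm 3 runs in time polynomial in the input size, $R$, and $\log(1/\eta)$. It is always group strategyproof, its payments are nonnegative, and truthful cities have nonnegative utility. With probability at least $1-\eta$, it is 816-budget balanced on all bids, and on all truthful bids its social cost is at most $115H_n+822$ times the minimum.*

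*Proof.* Only the social cost bound remains. Assume (4.2) and (4.3). Let $r$ be the truthful outcome, let $r^*$ minimize social cost, and let $r^\circ$ be their coordinatewise minimum.

By (P1) and (4.2), the ports of $r^\circ$ pay at most $816\,OPT(r^\circ)\le816\,OPT(r^*)$ in total. Every other served port pays at most its value. Therefore

$$\operatorname{cost}(SOL(r))\le816\,OPT(r^*)+\sum_j\ \sum_{r^*_j<p\le r_j}v_j^p.\tag{4.5}$$

Order the cities so that those with $r_j<r_j^*$ come first, in the reverse order of their cuts. Just before such a city $j$ is cut, the current vector $\tilde r$ equals $R$ on $j$ and on all its predecessors. Thus $\tilde r\ge(r^*)^{(j)}$. For $r_j<p\le r^*_j$,

$$v_j^p\le v_j^{r_j+1}<\xi_j^{r_j+1}(\tilde r)\le\xi_j^p(\tilde r)\le\xi_j^p\big((r^*)^{(j)}\big).$$

By (4.3),

$$\sum_j\ \sum_{r_j<p\le r^*_j}v_j^p\le(115H_n+6)\,OPT(r^*).\tag{4.6}$$

Add (4.5), (4.6), and the values of the ports served in neither $r$ nor $r^*$. The social cost of the mechanism is at most

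$$(115H_n+822)\,OPT(r^*)+\sum_j\sum_{p>r^*_j}v_j^p.$$

The theorem follows. ∎

## 5. Discussion.

### 5.1. Fixed requirements.

Suppose each city has a public requirement $r_j$ and is served either fully or not at all. For $S\subseteq\mathcal C$, let $r_S$ agree with $r$ on $S$ and vanish elsewhere. Charge $j\in S$ the share $\sum_{p\le r_j}\xi_j^p(r_S)$. These shares are cross-monotonic in the usual sense. On the event of Theorem 4.1 they are also $O(1)$-budget balanced and $O(\log n)$-summable. This extends the results of [12, 13] to arbitrary requirements, with larger constants.

### 5.2. Open problems.

The best budget balance of a valid scheme lies between 3, by [7], and the constant proved here. We do not know whether fault tolerance raises it above 3 at all.

Theorem 4.1 shows that every instance has a choice of coins, of polynomial size, for which all our guarantees hold deterministically. We do not know how to find such a choice in deterministic polynomial time.
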